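# Strongly accessible, non-linearisable analytic control-affine systems in $\mathbb R^n$ with scalar control have at most $n+O(\sqrt n)$ symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null-forms of conic systems in $\mathbb R^3$ have as many independent infinitesimal symmetries as states. We ask by how much the first number can exceed the second for an analytic control-affine system with scalar control and $n$ states that is strongly accessible and nowhere feedback linearisable. We prove that the symmetry algebra has dimension at most $n+\max\{28,\sqrt{n/2}\}$. For $n=2m^2$ with $m\ge 29$ the bound is attained, and we classify the extremal systems around generic points. They form two families with $m-1$ parameters, whose symmetry algebras are $\mathfrak{sp}(2m,\mathbb R)$ and $\mathfrak{so}(m,m+1)$. The order $\sqrt n$ of the excess is optimal for all large $n$. Exceptional Lie algebras show that the constant $28$ cannot be replaced by one smaller than $17$.

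## 1. Introduction

Schmoderer and Respondek [SR22] study the infinitesimal symmetries of the conic null-forms

$$
\Sigma_E:\begin{cases}\dot x=\cos w\\ \dot y=\sin w\\ \dot w=u\end{cases}\qquad
\Sigma_H:\begin{cases}\dot x=\cosh w\\ \dot y=\sinh w\\ \dot w=u\end{cases}\qquad
\Sigma_P:\begin{cases}\dot x=w^2\\ \dot y=w\\ \dot w=u\end{cases}
$$

which they expected to be the most symmetric conic systems. All three are strongly accessible, none is feedback linearisable, and each has a solvable symmetry algebra of dimension $3$. This suggests a question. *How symmetric can a strongly accessible, non-linearisable system with scalar control be in dimension $n$, and which systems take the place of the null-forms?*

We answer it for analytic control-affine systems. Let $\mathfrak L$ be the symmetry algebra. If $n=3$, or if $\mathfrak L$ is solvable, then $\dim\mathfrak L\le n$, so the null-forms are indeed extremal. In general

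$$\dim\mathfrak L\le n+\sqrt{n/2},$$

unless all simple quotients of $\mathfrak L\otimes\mathbb C$ belong to a list of seven algebras, in which case $\dim\mathfrak L\le n+28$. Such exceptions exist: the maximum in dimension $10$ is $14$, and it is realised by $G_2$. For $n=2m^2$, $m\ge29$, we give normal forms of all systems attaining the bound. The simplest is a quotient of the system governing a fundamental matrix of $y^{(2m)}=uy$. For other large $n$ we determine the order of the maximal excess, but not its exact value.

The closest earlier result is due to Doubrov and Zelenko [DZ13]. For $n\ge5$ they prove the sharp bound $2n-3$ when the drift and the control field span a distribution of maximal class. Day and Zelenko [DaZ25] showed that this condition holds at generic points for every bracket generating rank 2 distribution with $5$-dimensional cube. The extremal systems of [DZ13] contain the equation $\dot x=1$, so they are not strongly accessible. Our result shows that strong accessibility lowers the possible excess from order $n$ to order $\sqrt n$.

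Among other related works, [AZ07] constructs a canonical frame for generic systems, [RT02] treats equilibria with controllable linear approximation, [SR23] treats trivial systems with almost abelian symmetries, and [BR15] treats the equivalence of left-invariant systems.

Our proof turns an excess of $r$ symmetries into a flag of $r+1$ subalgebras shifted by an inner derivation. This resembles the chains of arc stabilisers in the work of Tutte and Sims on graphs [Tu47, Si67], although we use none of their results. The other borrowed ideas are credited where they appear.

### 1.1 Outline of the paper

The next subsection fixes the notions we need. In Section 2 we first construct the models and state the main theorem. We then reduce it to a problem on Lie algebras and solve that problem. Section 3 records what remains open.

### 1.2 Preliminaries

All manifolds and vector fields are real analytic. "Generic" refers to an open dense set.

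**Control-affine systems.** We consider

$$\Sigma:\ \dot\xi=f(\xi)+g(\xi)u,\qquad u\in\mathbb R,$$

on a connected $n$-dimensional manifold $\mathcal X$, with $g$ nowhere zero. Set $\mathcal G^i=\operatorname{span}\{g,\operatorname{ad}_fg,\dots,\operatorname{ad}_f^ig\}$ and $\mathcal G=\mathcal G^0$. A *feedback equivalence* is a diffeomorphism that matches the fields of affine lines $f+\mathcal G$ of two systems.

The system is *strongly accessible* if the Lie algebra generated by the fields $\operatorname{ad}_f^ig$ spans the tangent space at generic points. It is *non-linearisable* if it is nowhere locally feedback equivalent to $y^{(n)}=u$. Together, the two conditions force $n\ge3$.

**Infinitesimal symmetries.** A vector field $v$ is an infinitesimal symmetry if $[v,f]$ and $[v,g]$ are sections of $\mathcal G$. These fields form the Lie algebra $\mathfrak L$. Since $\mathcal X$ can be shrunk, our bounds also hold for germs at any point.

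**Simple Lie algebras.** We use the following classical facts.

- **(F1)** (Lie) A semisimple Lie algebra with a subalgebra of codimension one has an ideal isomorphic to $\mathfrak{sl}_2$.
- **(F2)** (Jacobson, Morozov; see [Ja62]) If matrices satisfy $[[X,Y],X]=0$, then $[X,Y]$ is nilpotent. In a semisimple algebra $\mathfrak s$, every nonzero nilpotent element belongs to an $\mathfrak{sl}_2$-triple. If $e\neq0$, $H\in[e,\mathfrak s]$ and $[H,e]=2e$, then $H$ is the neutral element of such a triple.

Let now $\mathfrak s=\bigoplus\mathfrak s_j$ be a split real simple algebra of rank $l$, graded by the height of roots. Assume that its type is $B_m$ ($m\ge4$), $C_m$ ($m\ge2$), $G_2$, $F_4$, $E_7$ or $E_8$. Its exponents are $d_1<\dots<d_l=h-1$, where $h$ is the Coxeter number. The sum $e_-$ of negative simple root vectors lies in a graded principal subalgebra $\mathfrak{sl}_2$.

- **(F3)** (Kostant [Ko59, Ko63, Ko78]) Under this $\mathfrak{sl}_2$, the algebra $\mathfrak s$ is a sum of irreducible modules of dimensions $2d_i+1$, with highest vectors $p_i\in\mathfrak s_{d_i}$. Every element of $e_-+\mathfrak s_{\ge0}$ is conjugate under $\exp\operatorname{ad}\mathfrak s_{>0}$ to some $e_-+\sum c_ip_i$. On these elements the basic invariant polynomial $I_i$ is a nonzero multiple of $c_i$ plus a polynomial in $c_1,\dots,c_{i-1}$.
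- **(F4)** (Dynkin [Dy57]; see also [FG09]) For these types the principal $\mathfrak{sl}_2$ is a maximal subalgebra.

**Chains and homogeneous systems.** For elements $a,b$ of a finite-dimensional real or complex Lie algebra $\mathfrak g$, set

$$b_i=\operatorname{ad}_a^ib,\qquad \mathfrak k_i=\operatorname{span}\{b_0,\dots,b_i\},\qquad \mathfrak k_i=0\ \text{ for } i<0.$$

We call $(a,b)$ an *$r$-chain* if the elements $b_i$, $i\geq 0$, generate $\mathfrak g$, and $\mathfrak k_i$ is a subalgebra of dimension $i+1$ for $0\le i\le r$.

For a real $r$-chain we have $[\mathfrak k_{r-1},a+\mathfrak k_r]\subset\mathfrak k_r$. Hence the affine line $(a+\mathfrak k_r)/\mathfrak k_{r-1}$ extends to an invariant field of affine lines on the local homogeneous space of the pair $(\mathfrak g,\mathfrak k_{r-1})$. We denote the resulting system, of dimension $n=\dim\mathfrak g-r$, by $\Sigma(a,b,r)$.

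This system is strongly accessible. Indeed, the preimage in the group of its strong accessibility distribution is involutive, contains $\mathfrak k_r$, and is preserved by the left-invariant field $a$. So it contains all $b_i$ and their brackets.

Suppose moreover that $\mathfrak g$ is semisimple without $\mathfrak{sl}_2$ ideals and that $\mathfrak k_r$ is nilpotent. Then $\mathfrak k_{r-1}$ contains no nonzero ideal of $\mathfrak g$, so $\mathfrak g$ embeds in $\mathfrak L$. The system is also non-linearisable. Otherwise $\mathcal G^{n-2}$ would define an invariant foliation of codimension one, and the stabiliser of a leaf would contradict (F1).

## 2. Main results

We begin with the models. For $c=0$, the pair below is the one underlying Kostant's cyclic element [Ko59] and the connection of Frenkel and Gross [FG09].

**Lemma 1 (The models).** *Let $\mathfrak s$ be a split real simple algebra from the table, let $c\in\mathbb R^{l-1}$, and put*

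$$a=e_-+c_1p_1+\dots+c_{l-1}p_{l-1},\qquad b=p_l.$$

*Then $(a,b)$ is an $r$-chain. The $n$-dimensional system $\Sigma^c_{\mathfrak s}=\Sigma(a,b,r)$ is strongly accessible and non-linearisable, and its symmetry algebra contains $\mathfrak s$.*

| $\mathfrak s$ | $h$ | $d_{l-1}$ | $r$ | $n$ | $\dim\mathfrak s$ |
|---|---|---|---|---|---|
| $B_m$ ($m\ge4$), $C_m$ ($m\ge2$) | $2m$ | $2m-3$ | $m$ | $2m^2$ | $2m^2+m$ |
| $G_2$ | 6 | 1 | 4 | 10 | 14 |
| $F_4$ | 12 | 7 | 7 | 45 | 52 |
| $E_7$ | 18 | 13 | 10 | 123 | 133 |
| $E_8$ | 30 | 23 | 17 | 231 | 248 |

*Proof.* For $i\le2h-2$, the lowest component of $b_i$ is $\operatorname{ad}_{e_-}^ip_l\ne0$, of degree $h-1-i$. By (F3), $\dim\mathfrak s_j=1$ for $d_{l-1}<j\le h-1$. Thus $\mathfrak s_{\ge d}=\mathfrak k_{h-1-d}$ whenever $d>d_{l-1}$. For $i<j\le r$ the table gives $2h-2-i-j>d_{l-1}$, so

$$[b_i,b_j]\in\mathfrak s_{\ge2h-2-i-j}=\mathfrak k_{i+j-h+1}\subset\mathfrak k_j. \tag{1}$$

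Hence $\mathfrak k_0,\dots,\mathfrak k_r$ are subalgebras of $\mathfrak s_{>0}$ of the required dimensions.

Let $\mathfrak m$ be the subalgebra generated by all $b_i$. The lowest components of its elements span a subalgebra of the same dimension. That subalgebra contains the algebra $\mathfrak m_0$ generated by the $\mathfrak{sl}_2$-module of $p_l$. By (F4), $\mathfrak m_0+\mathfrak{sl}_2=\mathfrak s$. So $\mathfrak m_0$ is a nonzero ideal, and $\mathfrak m=\mathfrak s$. The remaining assertions were checked in Section 1.2. ∎

**Theorem 1 (Maximal symmetry).** *Let $\Sigma$ be an analytic, strongly accessible, non-linearisable control-affine system with scalar control on a connected $n$-dimensional manifold. Then $\mathfrak L$ is finite-dimensional, and $r=\dim\mathfrak L-n$ has the following properties.*

*(i) If $\mathfrak L$ is solvable, or if $n=3$, then $r\le0$.*

*(ii) If $r>\sqrt{n/2}$, then every simple quotient of $\mathfrak L\otimes\mathbb C$ is one of*

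$$\mathfrak{so}_7,\quad \mathfrak{so}_8,\quad G_2,\quad F_4,\quad E_6,\quad E_7,\quad E_8, \tag{2}$$

*and its Coxeter number is at least $r+2$. Consequently, in all cases,*

$$\dim\mathfrak L\le n+\max\{28,\sqrt{n/2}\}.$$

*(iii) Let $n=2m^2$ with $m\ge29$. The systems $\Sigma^c_{\mathfrak s}$, where $\mathfrak s$ is $\mathfrak{sp}(2m,\mathbb R)$ or $\mathfrak{so}(m,m+1)$ and $c\in\mathbb R^{m-1}$, attain this bound. If $\Sigma$ attains it, then around a generic point $\Sigma$ is feedback equivalent to exactly one of them.*

**Remark 1.** The four exceptional models of Lemma 1 have $r>\sqrt{n/2}$. The $E_8$ model shows that $28$ cannot be replaced by a constant smaller than $17$.

The proof rests on two propositions. The first is geometric.

**Proposition 1 (Reduction to chains).** *Under the assumptions of Theorem 1, $\mathfrak L$ is finite-dimensional. If $r\ge0$, then around a generic point $\Sigma$ is feedback equivalent to $\Sigma(a,b,r)$ for an $r$-chain $(a,b)$ in $\mathfrak L$.*

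*Proof.* Let $\Sigma_k$ be the system obtained by adding $k$ integrators. Its state space is $\mathcal X_k=\mathcal X\times\mathbb R^k$, with extra coordinates $u_0,\dots,u_{k-1}$, and its control is $u_k$. It is strongly accessible, because its strong accessibility distribution contains $\partial_{u_{k-1}},\dots,\partial_{u_0},g$ and is therefore preserved by $f$. Put

$$D=f+u_0g+\sum_{j\ge0}u_{j+1}\partial_{u_j}.$$

A symmetry $v$ with $[v,f]=\alpha g$ and $[v,g]=\beta g$ has a unique lift commuting with $D$, namely

$$\hat v=v-\sum_{j\ge0}D^j(\alpha+u_0\beta)\,\partial_{u_j}.$$

This lift projects to a symmetry of each $\Sigma_k$. So $\mathfrak L$ acts faithfully on each $\mathcal X_k$.

*Step 1. If $\mathfrak L$ is nowhere transitive on $\mathcal X_k$, then $\dim\mathfrak L<n+k$.*

Replacing $\Sigma$ by $\Sigma_k$, we may take $k=0$, with $\mathfrak L$ any algebra of symmetries. Choose a maximal family $v_1,\dots,v_s\in\mathfrak L$ of generically independent fields, so that $s<n$. Let $\mathcal V$ be the distribution they span around a generic point.

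If $g$ were a section of $\mathcal V$, then $\mathcal V$ would be preserved by $f$ and $g$, contrary to strong accessibility. So $g\notin\mathcal V$. Write any $v\in\mathfrak L$ as $\sum\lambda_iv_i$. The symmetry conditions give $L_f\lambda_i=L_g\lambda_i=0$, so the $\lambda_i$ are constant. By analyticity, $\dim\mathfrak L=s$.

*Step 2. For some $k$, the algebra $\mathfrak L$ is nowhere transitive on $\mathcal X_k$.*

We use the infinitesimal Brunovský form of [AMP95]. We work in a chart, with coefficients that are meromorphic in $\xi$ and rational in finitely many $u_j$.

The span of the fields $\operatorname{ad}_D^ig$ is preserved by $D$, and by $\partial_{u_j}$ for all large $j$. Taking commutators, we see that it is preserved by every $\partial_{u_j}$ and by $g$, hence also by $f$. It therefore has rank $n$, and $g,\dots,\operatorname{ad}_D^{n-1}g$ are independent.

Let $\omega\in\operatorname{span}\{d\xi\}$ be a nonzero form annihilating the first $n-1$ of these fields, and set $\omega_i=L_D^i\omega$. Then $\omega_0,\dots,\omega_{n+k-1}$ is a basis of $\operatorname{span}\{d\xi,du_0,\dots,du_{k-1}\}$ for every $k\ge0$. The multiples of $\omega$ are exactly the forms $\eta$ with $\eta,\dots,L_D^{n-1}\eta\in\operatorname{span}\{d\xi\}$. So for each $v\in\mathfrak L$ there is a function $\lambda$ with

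$$L_{\hat v}\omega=\lambda\omega,\qquad L_{\hat v}\omega_i\equiv\lambda\omega_i \mod \omega_0,\dots,\omega_{i-1}.$$

If $\omega\wedge d\omega=0$, then locally $\omega$ is proportional to some $dy$, and $y,Dy,\dots,D^{n-1}y$ are linearising coordinates. Hence, in the expansion

$$d\omega=\sum_{i,j\ge0} c_{ij}\,\omega_i\wedge\omega_j,\qquad c_{ij}=-c_{ji},$$

some $c_{ij}$ with $0<i<j$ is nonzero. Among these choose one with $i+j$ maximal. Multiplying $\omega$ by a function divides this coefficient by that function, so we can make it equal to $1$. Apply $L_{\hat v}$ to the expansion and compare the coefficients of $\omega_i\wedge\omega_j$. This gives $\lambda=2\lambda$. Thus all the forms $\omega_k$, and all coefficients of the expansion, are $\mathfrak L$-invariant.

Suppose that $\mathfrak L$ is somewhere transitive on every $\mathcal X_k$. Then all coefficients are constant. We conclude by the computation that classifies Lie conformal algebras of rank one [DK98].

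Represent $\omega_{i_1}\wedge\dots\wedge\omega_{i_p}$ by the antisymmetrisation of $x_1^{i_1}\cdots x_p^{i_p}$. Then $L_D$ is multiplication by $x_1+\dots+x_p$. For $P(x,y)=\sum c_{ij}x^iy^j$, the identity $dd\omega=0$ reads

$$P(x,y)P(x+y,z)-P(x,z)P(x+z,y)=-P(y,z)P(y+z,x).$$

Let $\pi(y)x^d$ be the leading term of $P$ in $x$. The chosen coefficient shows that $d\ge2$. The coefficient of $x^{2d-1}$ on the left is $d\,(y-z)\pi(y)\pi(z)\neq0$, whereas the right side has degree $d$ in $x$. This is a contradiction.

*Step 3. Construction of the chain.*

Take the least $k$ given by Step 2. By Step 1, $\dim\mathfrak L\le n+k-1$. If $r\ge0$, then $k\ge1$ and $\mathfrak L$ is transitive at generic points of $\mathcal X_{k-1}$. So $r=k-1$, and $\mathfrak L$ is simply transitive around a generic point of $\mathcal X_r$.

Identify a neighbourhood of that point with a local Lie group whose right-invariant fields are $\mathfrak L$. The field of affine lines of $\Sigma_r$ is then left-invariant, say $a+\mathbb Rb$. By strong accessibility, the $b_i$ generate the Lie algebra.

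The distributions $\mathcal G^0,\dots,\mathcal G^r$ of $\Sigma_r$ are spanned by the initial segments of $\partial_{u_{r-1}},\dots,\partial_{u_0},g$. They are involutive, hence unchanged by feedback. So they are the left-invariant distributions $\mathfrak k_0,\dots,\mathfrak k_r$, and $(a,b)$ is an $r$-chain. Finally, $\Sigma$ is the quotient of $\Sigma_r$ by the leaves of $\mathfrak k_{r-1}$. ∎

The next lemma brings in simple algebras.

**Lemma 2 (The first bracket).** *Let $(a,b)$ be an $r$-chain in $\mathfrak g$, with $r\ge1$ and $\dim\mathfrak g\ge r+2$. Then $[b_0,b_1]$ is a multiple of $b_0$, and $\mathfrak g$ is not solvable. If $r\ge2$, then $[b_0,b_1]=0$.*

*Proof.* Write $x=[b_0,b_1]=\mu b_0+\lambda b_1$, and suppose that $\lambda\ne0$. Then $[b,x]=\lambda x$, and $a'=a+\lambda^{-2}x$ satisfies $[b,a']=(\mu/\lambda)b$. Since $a',b,x$ generate $\mathfrak g$, the algebra is the sum of the generalised eigenspaces $\mathfrak g^{k\lambda}$ of $\operatorname{ad}_b$ with $k\ge0$. Those with $k\ge1$ form an ideal containing $x$. Modulo this ideal all $b_i$ are multiples of $b$, so $\mathfrak g^0=\mathfrak k_0$. As $a'\in\mathfrak g^0$, we get $a\in\mathfrak k_1$ and $\mathfrak g=\mathfrak k_1$, which is excluded.

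So $\lambda=0$. Then $\operatorname{ad}_b^3a=0$, and $\operatorname{ad}_b$ is nilpotent because $a,b$ generate $\mathfrak g$. If $\mathfrak g$ were solvable, its nilradical would contain $b$ and hence equal $\mathfrak g$. But $\dim\mathfrak g/[\mathfrak g,\mathfrak g]\le1$, and a nilpotent algebra with this property has dimension at most one.

Finally, let $r\ge2$ and $\mu\ne0$. Applying $\operatorname{ad}_a$ gives $[b_0,b_2]=\mu b_1$. The derived algebra of $\mathfrak k_2$ is then not nilpotent, so $\mathfrak k_2\cong\mathfrak{sl}_2$. As $\operatorname{ad}_{b_1}$ is traceless on $\mathfrak k_2$, we have $[b_1,b_2]\equiv\mu b_2 \bmod \mathfrak k_1$. Applying $\operatorname{ad}_a$ again gives

$$[b_0,b_3]\equiv0,\qquad [b_1,b_3]\equiv\mu b_3 \mod \mathfrak k_2.$$

For the neutral element $-2b_1/\mu$, a nonzero class of $b_3$ in $\mathfrak g/\mathfrak k_2$ would be a highest vector of weight $-2$. So $b_3\in\mathfrak k_2$ and $\mathfrak g=\mathfrak k_2$, which is again excluded. ∎

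**Remark 2.** Let $a,b$ generate a complex simple algebra $\mathfrak t$. Suppose that $[b_0,b_1]=0$ and that $\mathfrak k_0,\dots,\mathfrak k_r$ are subalgebras. Then $(a,b)$ is an $r$-chain. Indeed, the subalgebra generated by the $b_i$ is a nonzero ideal. If the flag stopped growing, it would reach $\mathfrak t$, and (F1) would give $\mathfrak t=\mathfrak{sl}_2$. But $\mathfrak{sl}_2$ has no independent commuting elements $b_0,b_1$.

**Proposition 2 (Chains in simple algebras).** *Let $(a,b)$ be an $r$-chain in a complex simple algebra $\mathfrak s$ with Coxeter number $h$. Assume that $r\ge2$ and $[b_0,b_1]=0$.*

*(i) We have $r\le h-2$.*

*(ii) If $\mathfrak s$ is not in the list (2), then $\dim\mathfrak s\ge2r^2+r$.*

*(iii) If equality holds in (ii) and $r\ge5$, then $\mathfrak s$ is $\mathfrak{sp}_{2r}$ or $\mathfrak{so}_{2r+1}$. Moreover, $a\in\mathfrak s_{\ge-1}$ and $b\in\mathfrak s_{h-1}$ for the height grading of some choice of Cartan subalgebra and simple roots.*

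We prove this through three lemmas. A *grading* now means the eigenspace decomposition of $\operatorname{ad}_H$, for a semisimple element $H$ with real eigenvalues. The first lemma applies the minimal vector method of Kempf and Ness [KN79].

**Lemma 3 (Degeneration to a graded chain).** *In the setting of Proposition 2, there is a largest number $\kappa$ such that $a\in\mathfrak s_{\ge-1}$ and $b\in\mathfrak s_{\ge\kappa}$ for some grading. We have $0<\kappa\le h-1$, and if $\kappa=h-1$, then any such grading is a height grading.*

*Moreover, $\mathfrak s$ contains a graded simple subalgebra $\mathfrak t$ with an $r$-chain $(\bar a,\bar b)\in\mathfrak t_{-1}\times\mathfrak t_\kappa$ satisfying $[\bar b_0,\bar b_1]=0$.*

*Proof.* Since $\operatorname{ad}_b^2a=0$, the element $b$ is nilpotent. By (F2) and rescaling, some positive $\kappa$ is possible.

For a grading with $a,b\in\mathfrak s_{\ge-1}$, choose simple roots with $\alpha_i(H)\ge0$. If some $\alpha_i(H)>1$, then $a$ and $b$ lie in a proper parabolic subalgebra, which is impossible. So all $\alpha_i(H)\le1$. The highest root has height $h-1$. Hence $\kappa\le h-1$, with equality only if all $\alpha_i(H)=1$.

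To see that the supremum is attained, conjugate $H$ into a fixed Cartan subalgebra. Only finitely many sets of weights occur in the conjugates of $a$ and $b$, and each possibility gives a bounded linear programme for $H$.

Fix an optimal $H$, and let $S_0$ be its connected centraliser in the adjoint group. Let $z$ be the component of $(a,b)$ in $\mathfrak s_{-1}\times\mathfrak s_\kappa$. Suppose that $0\in\overline{S_0z}$. The Hilbert–Mumford criterion then gives a cocharacter $H'\in\mathfrak s_0$ with only positive weights on $z$. For small $\varepsilon>0$, the element $H+\varepsilon H'$ contradicts the maximality of $\kappa$.

Choose a compact real form for which $H^*=H$, and use the associated Hermitian norm. Let $(\bar a,\bar b)\neq0$ have minimal norm in $\overline{S_0z}$. The element $[\bar a,\bar a^*]+[\bar b,\bar b^*]$ lies in $\mathfrak s_0$, and by minimality it is orthogonal to $\mathfrak s_0$. So it vanishes.

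Let $\Pi$ be the orthogonal projector onto a subspace of $\mathfrak s$ invariant under $A=\operatorname{ad}_{\bar a}$ and $B=\operatorname{ad}_{\bar b}$. Then

$$0=\operatorname{tr}\Pi\big([A,A^*]+[B,B^*]\big)=\|\Pi A(1-\Pi)\|^2+\|\Pi B(1-\Pi)\|^2,$$

so the orthogonal complement is invariant too. Thus the algebra generated by $\bar a,\bar b$ acts completely reducibly, and it is reductive. Its generators are nilpotent, so it acts by traceless operators on each irreducible summand. Its centre is therefore zero, and it is semisimple.

The pair $(\bar a,\bar b)$ is a limit of pairs obtained from $(a,b)$ by conjugation and by rescaling each entry. All these pairs are $r$-chains, and $[\bar b_0,\bar b_1]=0$ by continuity. Along a subsequence their flags converge to a flag of subalgebras $\mathfrak f_0\subset\dots\subset\mathfrak f_r$ with $\bar b_i\in\mathfrak f_i$. If $\bar{\mathfrak k}_i$ has dimension $j+1$, then $\bar{\mathfrak k}_i=\bar{\mathfrak k}_j=\mathfrak f_j$. So $\bar{\mathfrak k}_0,\dots,\bar{\mathfrak k}_r$ are subalgebras.

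Now project $\bar a,\bar b$ to a simple ideal $\mathfrak t$ of the algebra they generate. This ideal is stable under $\operatorname{ad}_H$, and Remark 2 applies. ∎

In the next two lemmas, $(a,b)$ denotes the graded chain in $\mathfrak t$. Thus $b_i$ has degree $\kappa-i$.

**Lemma 4 (The degree of $b$).** *Set $b_s=0$ when $s$ is not a non-negative integer. Then*

$$[b_i,b_j]\in\mathbb C\,b_{i+j-\kappa}\qquad\text{for } i+j\le2r, \tag{3}$$

*and $\kappa>r$.*

*Proof.* We have $[b_i,b_j]=[a,[b_i,b_{j-1}]]-[b_{i+1},b_{j-1}]$. By induction on $j-i$, the bracket $[b_i,b_j]$ is a combination of the elements $\operatorname{ad}_a^{i+j-2k-1}[b_k,b_{k+1}]$ with $2k+1\le i+j$. If $i+j\le2r$, then $k+1\le r$, so these elements lie in the span of the $b_s$. Comparing degrees gives (3).

Suppose that $\kappa\le r$. We first show that all $b_j$ are nilpotent. This is clear in nonzero degree, so let $\kappa$ be an integer and consider $b_\kappa$. By (3), $[b_\kappa,b_{\kappa-1}]=c\,b_{\kappa-1}$. If $c\ne0$, then $\kappa\ge2$, and by (F2) the element $2b_\kappa/c$ is neutral in an $\mathfrak{sl}_2$-triple. This is impossible, because the Killing form satisfies

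$$\langle b_\kappa,b_\kappa\rangle=\langle a,[b_{\kappa-1},b_\kappa]\rangle=-c\,\langle a,[a,b_{\kappa-2}]\rangle=0.$$

So $c=0$, and $b_\kappa$ is nilpotent by (F2).

Next we show that $\mathfrak k_r$ is abelian. Otherwise let $e<2r$ be the least value of $i+j$ with $[b_i,b_j]\ne0$. Applying $\operatorname{ad}_a$ to the vanishing brackets with $i+j=e-1$ shows that all $[b_i,b_{e-i}]$ agree up to sign. By (3), $\kappa$ is an integer with $\kappa\le e$, and $[b_\kappa,b_{e-\kappa}]$ is a nonzero multiple of $b_{e-\kappa}$. This contradicts nilpotency.

Now take a nonzero homogeneous element $w$ of least degree in the centraliser of $\mathfrak k_r$. Since $w$ is not central in $\mathfrak t$, the element $w'=[a,w]$ is nonzero. It commutes with $b_0,\dots,b_{r-1}$. The last nonzero term of the sequence $\operatorname{ad}_{b_r}^kw'$ therefore centralises $\mathfrak k_r$. Its degree is $\deg w-1+k(\kappa-r)<\deg w$, a contradiction. ∎

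The constant in $\sqrt{n/2}$ comes from the following computation.

**Lemma 5 (Small modules).** *Let $V$ be a non-trivial irreducible $\mathfrak t$-module of dimension $N\le2r+1$. Then one of the following holds:*

*(a) $N\ge2r$, $\kappa=N-1$, and $b$ has rank one on $V$;*

*(b) $N=2r+1$ and $\kappa=2r-1$;*

*(c) $N=7$ and $r=4$.*

*Proof.* The module $V$ is graded. Shift its degrees so that the least is $0$, and call the largest $R$. Irreducibility gives $V=aV+bV$ and $\ker a\cap\ker b=0$.

Decompose $V$ into homogeneous Jordan strings for $a$. By the two identities, each string starts in degree at least $\kappa$ and ends in degree at most $R-\kappa$. So a string meeting degree $R$, or degree $0$, has length at least $\kappa+1$. Since $N<2\kappa+2$ by Lemma 4, one string runs from $R$ to $0$. A second string would give $N\ge(R+1)+(2\kappa-R+1)$, which is impossible.

Hence $\kappa$ is an integer, and $V$ has a homogeneous basis $v_0,\dots,v_{N-1}$ with $av_k=v_{k+1}$ and $av_{N-1}=0$.

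Encode an operator $x$ of degree $p\ge0$ by the polynomial $\sum x_kz^k$, where $xv_{k+p}=x_kv_k$. If $p\ge1$, then $[x,a]$ is encoded by $(1-z)x(z)$. If $y$ has degree $p'\ge0$, then

$$[x,y]_k=x_ky_{k+p}-y_kx_{k+p'}. \tag{4}$$

Let $\beta(z)=\beta_0+\dots+\beta_\ell z^\ell$ encode $b$, where $\ell=N-1-\kappa$. Note that $0\le\ell\le2r-\kappa<\kappa$. Irreducibility gives $\beta_0\beta_\ell\ne0$, and we normalise $\beta_0=1$. For $j\le\kappa$, the operator $(-1)^jb_j$ is encoded by

$$(1-z)^j\beta(z)=1+(\beta_1-j)z+\cdots.$$

Put $K=\kappa+1$ and $Q(z)=(1-z)^K\beta(z)=\sum Q_kz^k$. The numbers $Q_k$ are the successive differences of the diagonal entries of $(-1)^\kappa b_\kappa$. By (3), $[b_\kappa,b_j]\in\mathbb Cb_j$ for $j\le2r-\kappa$. Comparing the coefficients $k=0$ and $k=1$ in (4) gives

$$Q_{K-j}=Q_1\qquad\text{whenever } 0\le j\le2r-\kappa\ \text{ and }\ j\ne\beta_1. \tag{5}$$

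Relation (3) also gives $[b_0,b_j]=0$ for $j<\kappa$. If $\ell\ge1$, take $j=\kappa-\ell$ and $k=0$ in (4). We get $(-1)^{\kappa-\ell}\beta_\ell=\beta_\ell$, so $\kappa-\ell$ is even.

*Case $\ell=0$.* Here $\beta_1=0$ and $b$ has rank one. If $N<2r$, then (5) applies to $j=1,2$ and gives $Q_{K-1}=Q_{K-2}$. But these coefficients of $(1-z)^K$ have opposite signs. So (a) holds.

*Case $\ell=1$.* Here $\beta_1\ne0$, $K$ is even, and $N=K+1$ is odd. If (b) fails, then $2r-\kappa\ge3$. For $j=0$, (5) reads $1-K\beta_1=\beta_1-K$, so $\beta_1=1$. For $j=2$ it then reads

$$\binom K2-\binom K3=1-K,$$

which forces $K=6$. Thus $N=7$ and $4\le r<\kappa=5$, which is (c).

*Case $\ell\ge2$.* The coefficient $k=1$ of $[b_0,b_{K-\ell}]=0$ gives $-\beta_1\beta_\ell=(\beta_1-K+\ell)\beta_\ell$. So

$$\beta_1=(K-\ell)/2, \tag{6}$$

which is not an integer. Hence (5) applies to $j=0,\dots,\ell$. The coefficients $T_k$ of $T(z)=(1-z)^{K+1}\beta(z)$ therefore vanish for the $\ell$ values $k=K-\ell+1,\dots,K$.

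For $0\le i\le\ell$, the ratio $\binom{K+1}{k-i}\big/\binom{K+\ell+1}{k}$ agrees on $0\le k\le K+\ell+1$ with a polynomial of degree $\ell$ in $k$. So

$$T_k=(-1)^k\binom{K+\ell+1}{k}q(k),\qquad \deg q\le\ell,\quad q(0)=1.$$

We know $\ell$ roots of $q$, which gives $q(1)=\prod_{k=K-\ell+1}^{K}(1-1/k)=(K-\ell)/K$. Since $T_1=\beta_1-K-1$, we obtain $\beta_1=\ell(\ell+1)/K$. Together with (6), this yields

$$K(K-\ell)=2\ell(\ell+1).$$

The left side increases with $K>\ell$. It is too small at $K=2\ell$ and too large at $K=2\ell+1$. So this case does not occur. ∎

*Proof of Proposition 2.* Lemmas 3 and 4 give $r<\kappa\le h-1$, which is (i).

Let $\mathfrak s$ be classical and different from $\mathfrak{so}_7$ and $\mathfrak{so}_8$. Let $N_0$ be the dimension of its standard module. If $N_0\ge2r+2$, then $\dim\mathfrak s\ge N_0(N_0-1)/2>2r^2+r$. Otherwise apply Lemma 5 to a non-trivial irreducible $\mathfrak t$-submodule of the standard module.

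In case (c) we have $r=4$ and $N_0\ge7$, so $\dim\mathfrak s\ge36=2r^2+r$.

In cases (a) and (b) we have $N_0\in\{2r,2r+1\}$ and $\kappa\ge2r-1$. The algebra $\mathfrak{so}_{2r}$ is excluded, because it contains no matrix of rank one. The algebras $\mathfrak{sl}_{2r}$ and $\mathfrak{sl}_{2r+1}$ have dimension greater than $2r^2+r$. There remain $\mathfrak{sp}_{2r}$ and $\mathfrak{so}_{2r+1}$, which have dimension $2r^2+r$ and $h=2r$. This proves (ii). For these two algebras $\kappa=h-1$, and Lemma 3 gives (iii). ∎

*Proof of Theorem 1.* Finite-dimensionality is part of Proposition 1. Suppose that $r\ge1$, and take the $r$-chain $(a,b)$ in $\mathfrak L$ provided by that proposition. By Lemma 2, $\mathfrak L$ is not solvable, so $\mathfrak L\otimes\mathbb C$ has a simple quotient.

*(ii)* If $r>\sqrt{n/2}$, then $r\ge2$. By Lemma 2 and Remark 2, every simple quotient $\mathfrak s$ inherits an $r$-chain to which Proposition 2 applies. Since $\dim\mathfrak s\le n+r<2r^2+r$, the algebra $\mathfrak s$ is in the list (2). Moreover $r\le h-2\le28$.

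*(i)* It remains to treat $n=3$. If $r\ge2$, then (ii) gives an algebra in (2) of dimension at most $3+r\le h+1$, and there is none.

If $r=1$, then $\mathfrak L$ is the direct sum of a $3$-dimensional simple algebra and a line, and $[b_0,b_1]=\mu b_0$. If $\mu\ne0$, then $b$ lies in the simple ideal. If $\mu=0$, then the images of all $b_i$ in the simple factor are proportional. In neither case do the $b_i$ generate $\mathfrak L$.

*(iii)* By Lemma 1 and (ii), the symmetry algebra of each model $\Sigma^c_{\mathfrak s}$ is exactly $\mathfrak s$, on every connected open set.

Conversely, let $r=m\ge29$. Proposition 2(i) excludes quotients from the list (2). Parts (ii) and (iii) of that proposition show that $\mathfrak L\otimes\mathbb C$ is $\mathfrak{sp}_{2m}$ or $\mathfrak{so}_{2m+1}$. They also give a height grading in which $a$ has degrees at least $-1$ and $b$ is a highest root vector. Each negative simple root occurs in $a$, since otherwise $a,b$ would lie in a proper parabolic subalgebra.

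The Borel subalgebra of this grading is determined by $(a,b)$. Indeed, it is the stabiliser of the flag spanned by $v,av,a^2v,\dots$ in the standard module, where $v$ is a highest vector. The line $\mathbb Cv$ is $\operatorname{im}b$ in the symplectic case, and $\operatorname{im}b\cap a^{-1}(\operatorname{im}b)$ in the orthogonal case.

As $a$ and $b$ are real, this Borel subalgebra is real. Types $B_m$ and $C_m$ have no diagram automorphisms, so $\mathfrak L$ is split. The height filtration depends only on the Borel subalgebra, so we may take the grading to be real.

A real diagonal automorphism puts $a$ in $e_-+\mathfrak L_{\ge0}$. By (F3) we can then arrange $a=e_-+\sum_{i\le m}c_ip_i$, keeping $b\in\mathbb Rp_m$. Feedback removes $c_m$ and normalises $b=p_m$. This is the required normal form.

Finally, a local equivalence of two models induces an isomorphism of their symmetry algebras, so they have the same type. By homogeneity we may assume that it matches the base points. It then maps $a+\mathfrak k_m$ to the corresponding affine space of the second model. All complex automorphisms of these algebras are inner, so the polynomials $I_i$ are preserved.

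By (F3), $I_1,\dots,I_{m-1}$ are constant on $a+\mathbb Rb$. The conjugates of this line under $\exp\operatorname{ad}\mathfrak k_{m-1}$ contain an open subset of $a+\mathfrak k_m$, because $[\mathfrak k_{m-1},a]+\mathbb Rb=\mathfrak k_m$. So these polynomials are constant on $a+\mathfrak k_m$, and by (F3) their values determine $c$. ∎

Theorem 1 gives the exact maximum along a sparse sequence of dimensions. The next statement shows that the order $\sqrt n$ is correct in between.

**Proposition 3 (Other dimensions).** *Let $S(n)$ be the largest value of $\dim\mathfrak L$ among the $n$-dimensional systems of Theorem 1. Then $S(3)=3$, $S(10)=14$, and, for large $n$,*

$$\tfrac12\sqrt n-O(n^{1/4})\ \le\ S(n)-n\ \le\ \sqrt{n/2}.$$

*Proof.* The conic null-forms and Theorem 1(i) give $S(3)=3$. The $G_2$ model gives $S(10)\ge14$. If $n=10$ and $r\ge5$, then Theorem 1(ii) gives a quotient in (2) with $h\ge7$. Its dimension is at least $52$, which exceeds $10+28$.

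The upper bound is Theorem 1(ii). For the lower bound, take the largest $m$ with $4m^2+m+6\le n$. Then take the largest $j\ge1$ with $4m^2+m+4j^2+j+1\le n$. We have $m=\frac12\sqrt n+O(1)$ and $j=O(\sqrt m)$. The algebra

$$\mathfrak g=\mathfrak{sp}(2m+2j,\mathbb R)\oplus\mathfrak{sp}(2m-2j,\mathbb R)$$

has dimension $4m^2+2m+4j^2$. So $r=\dim\mathfrak g-n$ satisfies $m-9j-6<r\le m-j-1$.

Let $(a,b)$ be the sum of the pairs of Lemma 1 in the two factors. By (1), $\mathfrak k_r$ is abelian, and it has dimension $r+1$. The algebra generated by the $b_i$ maps onto two non-isomorphic simple factors, so it is $\mathfrak g$. Hence $\Sigma(a,b,r)$ is an $n$-dimensional, strongly accessible, non-linearisable system with at least $n+r$ symmetries. ∎

## 3. Conclusions

Among analytic, strongly accessible, non-linearisable systems with scalar control, the conic null-forms have the largest possible symmetry algebras in dimension three. Their pattern, one symmetry per state, remains an upper bound for solvable symmetry algebras. Simple Lie algebras raise the bound by a term of order $\sqrt n$. In dimension $2m^2$, $m\ge29$, the extremal systems are not determined by their symmetry algebra: each of the two algebras carries an $(m-1)$-parameter family of inequivalent systems.

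We have not determined $S(n)$ for every $n$, nor the best constant in place of $28$. For every algebra in (2) other than $E_8$, Proposition 2 gives $r\le16$. The best constant would therefore be $17$ if the following question had a negative answer.

**Problem.** Does the complex Lie algebra $E_8$ contain an $18$-chain?
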